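# Three conditionally independent cells determine the distribution of their common change point

Claude

*Autonomous unpublished manuscript*

## Abstract

Several cells start to respond to an external event at a common, unobserved time, which varies between trials. Ritov, Raz and Bergman (2002) showed that the distribution $G$ of this time can be estimated from $n$ trials at the rate $n^{-1/3}$, provided that a cell is a Poisson process with two constant intensities.

We drop the Poisson law, and let the baseline and the response of each cell be unknown functions. We assume that the cells are independent given the onset, and that their counts obey a second moment bound. Their mean rates jump at the onset and are otherwise Lipschitz in time and in onset time. The onset has a bounded density and misses the observation window with positive probability. We prove that three cells then determine $G$ and the entire law of each spike train given the onset, while two cells do not. For any fixed number of cells, three or more, the minimax rate for $G$ at an interior point is exactly $n^{-1/3}(\log n)^{2/3}$. The estimator is the value of a zero-sum game played by two of the cells.

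**Keywords:** Change point, response latency, joint peri-stimulus time histogram, nonparametric mixtures, identifiability, minimax rate.

## 1 Introduction

The peri-stimulus time histogram (PSTH) mixes the shape of the response in a single trial with the variation of its onset between trials. Ritov, Raz and Bergman (2002) separated the two by fixing the shape. In their model a cell is a Poisson process whose intensity moves from one constant to another at a random time $T$. The mean PSTH is then an affine function of the distribution function $G$ of $T$, and they showed that the best rate for estimating $G$ is $n^{-1/3}$. They also fitted several cells that share $T$ and are independent given it. They cautioned that their assumptions may fail, for instance because of refractoriness.

The shape assumption is essential to that analysis. If the response adapts, if late responses are weaker than early ones, or if the background drifts, the PSTH no longer determines $G$. We ask whether $G$ can be recovered when both the shape of the response and the law of the spikes are unknown.

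We keep two features of the model: the cells are independent given $T$, and their mean rates jump at $T$. Otherwise we require only Lipschitz mean rates, a second moment bound, a bounded density for $T$, and a positive probability of no onset within the window. Under these conditions we prove the following.

- Three cells determine the joint law of $T$ and the spike trains.
- Two cells do not. A single law of two spike trains is compatible with an infinite dimensional family of onset distributions. Two cells suffice if their baselines are known.
- With three or more cells, the minimax error in estimating $G(t)$ at an interior point is of order $n^{-1/3}(\log n)^{2/3}$.

Thus giving up both the Poisson law and the step shape costs a factor $(\log n)^{2/3}$, and this factor cannot be removed.

Bélisle et al. (1998) gave a Bayesian analysis of a model close to that of Ritov et al. Latencies of Poisson and non-Poisson trains were studied by Ventura (2004), with the trials being shifts of a common rate. Bigot et al. (2013) estimated a randomly shifted Poisson intensity when the law of the shifts is known. Brody (1999) showed that a shared latency produces correlations between cells. Here these correlations are the source of information. Amarasingham, Geman and Harrison (2015) stressed that variability in rate and variability in spiking cannot be separated without assumptions.

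The number three is familiar from finite mixtures: see Kruskal (1977), Hall and Zhou (2003), and Allman, Matias and Rhodes (2009). Bonhomme, Jochmans and Robin (2016) give estimators in that setting. Hu and Schennach (2008) identify a continuous latent variable from three measurements. They assume that certain integral operators are injective, and that a known functional of one conditional law equals the latent variable. In our problem the order of time supplies both the injectivity and the scale. We know of no earlier sharp rate for the law of a continuous latent variable when all the measurement laws are unknown in this way.

We borrow two further ideas. Statistics with a prescribed conditional mean given a latent variable are the bridge functions of Miao, Geng and Tchetgen Tchetgen (2018), and saddle point formulas built from two such functions appear in Jiang and Huang (2020). Our smoother for the joint PSTH of Aertsen et al. (1989) is the sparse tensor product of Smolyak (1963).

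## 2 Methods

The data are $n$ independent and identically distributed trials, aligned on an external event. In each trial $K$ cells are recorded simultaneously in a window scaled to $[0,1]$. The spikes of cell $k$ form a point process $N_k$, and $N_k(\phi)=\int\phi\,dN_k$ is the sum of $\phi$ over its spike times.

The onset $T$ takes values in $[0,1]\cup\{\infty\}$, where $\infty$ means that there was no onset within the window. We write $G(t)=P(T\le t)$. The study is theoretical, and no recordings are analyzed.

## 3 Results

### 3.1 The model

Fix $B\ge1$ and $0<\kappa<1$. Let $\mathcal P_K(B,\kappa)$ be the set of laws of $(T,N_1,\dots,N_K)$ that satisfy the following assumptions.

**[A1]** $N_1,\dots,N_K$ are independent given $T$.

**[A2]** $E(N_k(\phi)\mid T=s)=\int_0^1\phi(x)\,r_k(x\mid s)\,dx$, where
$$r_k(x\mid s)=\lambda_k(x)+\Delta_k(s,x)\,1(s\le x).$$
The baseline $\lambda_k$ on $[0,1]$ and the response $\Delta_k$ on $[0,1]^2$ are bounded in absolute value by $B$, and are $B$-Lipschitz in each argument. Moreover $|\Delta_k(s,s)|\ge\kappa$.

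**[A3]** $E(N_k(\phi)^2\mid T)\le B\int\phi^2$ for all bounded $\phi$.

**[A4]** $G$ has a density bounded by $B$ on $[0,1]$, and $P(T=\infty)\ge\kappa$.

The functions $\lambda_k$ and $\Delta_k$ are unknown and may differ between cells. A cell may be excited or inhibited, and its response may depend on the time of the onset as well as on the time since the onset. Only the first two moments of a spike train are restricted. If the response occurs in every trial, A4 asks us to end the window before the latest onsets.

### 3.2 The algorithm

Fix $t\in(0,1)$. We estimate a little more than $G(t)$. Let $Z\in[0,1]$ be an observed variable such that $N_1,N_2,Z$ are independent given $T$, and put
$$F(t)=E\{Z\,1(T\le t)\}.$$
The choice $Z\equiv1$ gives $G(t)$. The indicator of an event concerning the third cell gives the joint probability of that event and $\{T\le t\}$.

The mean PSTH and joint PSTH, weighted by $Z$, are
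$$a_k(x)=E\{Zr_k(x\mid T)\},\qquad J(x_1,x_2)=E\{Zr_1(x_1\mid T)\,r_2(x_2\mid T)\}.$$
Removing the baselines gives
$$b_k=a_k-\lambda_kEZ,\qquad V=J-\lambda_1\otimes a_2-a_1\otimes\lambda_2+(EZ)\,\lambda_1\otimes\lambda_2. \tag{3.1}$$
Let $\nu$ be Lebesgue measure on $[0,t]$ plus a unit mass at $t$, and put
$$\Gamma=\kappa^{-1}e^{B/\kappa},\qquad R=\frac{4(1+\Gamma B)}{\kappa(1-t)}.$$
A *strategy* is a measurable function $\phi:[0,t]\to[-R,R]$. The payoff for two strategies is
$$U(\phi_1,\phi_2)=\int\phi_1b_1\,d\nu+\int\phi_2b_2\,d\nu-\iint(\phi_1\otimes\phi_2)\,V\,d\nu\,d\nu. \tag{3.2}$$
We show in the appendix that $\inf_{\phi_1}\sup_{\phi_2}U=F(t)$. The responses $\Delta_k$ do not appear in this formula, and they are never estimated.

The third cell is needed for the baselines. From each cell we construct a *gate*, a trial weight whose conditional mean nearly vanishes when $T\le t$. The PSTH of one cell, weighted by the gates of the other two, then shows only its baseline.

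Let $u=(1+t)/2$, and divide each of $[0,u]$ and $[u,1]$ into $D=\lceil n^{1/3}\rceil$ equal bins. Let $\mathcal L_k$ be the set of statistics $c+N_k(\phi)$ with $|c|\le1$, $|\phi|\le1$ and $\phi$ constant on the bins. Let $\mathcal L_k^0$ be the subset with $c=0$ and $\phi=0$ after $u$. For $W=(W_1,W_2,W_3)$ with $W_k\in R\mathcal L_k$, define
$$Q(W)=\max_{(k,l,m)}\Big\{|EW_k-1|+(1-EW_kW_l)^++\sup_{Y\in\mathcal L_l^0,\ Y'\in\mathcal L_m}\big|E(W_kYY')-E(W_kY)E(W_kY')\big|\Big\}, \tag{3.3}$$
where the maximum is over the permutations of $(1,2,3)$. The last term asks that, after weighting by $W_k$, the early spikes of cell $l$ be uncorrelated with the spikes of cell $m$.

**Algorithm:**

1. *Gates.* Let $\hat Q$ be (3.3) with expectations replaced by averages over the first half of the trials. Let $\hat W$ minimize $\hat Q$. In the remaining steps $\hat E$ denotes the average over the second half.

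2. *Baselines and PSTH.* For $x\le t$, let $\psi_x$ be the uniform density on $[x,x+(1-t)n^{-1/3}]$. Put
$$\hat\lambda_1(x)=\frac{\hat E\{N_1(\psi_x)\hat W_2\hat W_3\}}{\max\{\hat E(\hat W_2\hat W_3),\,1/2\}},\qquad \hat a_k(x)=\hat E\{ZN_k(\psi_x)\},$$
and define $\hat\lambda_2$ symmetrically.

3. *Joint PSTH.* Let $L=\lceil\frac13\log_2(n\log n)\rceil$. For $0<x_1\le x_2\le t$ and $j\ge0$, let $p_j$ and $q_j$ be the uniform densities on
$$I_j=[x_1-2^{-j}x_1,\ x_1],\qquad I'_j=[x_2,\ x_2+2^{-j}(1-t)].$$
With $p_{-1}=0$, put
$$\hat J(x_1,x_2)=\hat E\Big\{Z\sum_{j=0}^LN_1(p_j-p_{j-1})\,N_2(q_{L-j})\Big\}.$$
For $x_1>x_2$ exchange the roles of the cells.

4. *Value.* Truncate $\hat\lambda_k$, $\hat a_k$ and $\hat J$ at $\pm B$, $\pm2B$ and $\pm4B^2$. Substitute them and $\hat EZ$ in (3.1) and (3.2) to obtain $\hat U$. Return $\hat F(t)=\inf_{\phi_1}\sup_{\phi_2}\hat U(\phi_1,\phi_2)$.

### 3.3 Examples

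#### 3.3.1 A transient response

Let $\Delta_k(s,x)=e^{-\gamma_k(x-s)}$. The PSTH may now rise and fall, so that it is not an affine function of $G$. For $s\le t$, however,
$$\Delta_k(s,t)+\gamma_k\int_s^t\Delta_k(s,x)\,dx=1.$$
The present excess rate plus $\gamma_k$ times the accumulated excess rate is therefore exactly $1(T\le t)$. This combination is an optimal strategy of cell $k$. Lemma A.1 shows that such a strategy exists for every response allowed by A2.

#### 3.3.2 Refractory cells

Any point process whose conditional intensity, given $T$ and its own past, is at most $M$ satisfies A3 with $B=2M+2M^2$. This follows by splitting $N(\phi)$ into a martingale and its compensator.

In particular, let the conditional intensity be $\rho(x\mid T)\,q(A_x)$, where $A_x$ is the time since the last spike, as in Kass and Ventura (2001). Suppose that $\rho\ge0$ has the form required of $r_k$ in A2. Suppose that $q\ge0$ is bounded and Lipschitz, and is bounded away from zero after a refractory period shorter than the fixed initial value $A_0$. Then
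$$r(x\mid s)=\rho(x\mid s)\,E\{q(A_x)\mid T=s\}.$$
The second factor does not depend on $s$ while $x\le s$. It is bounded away from zero, because the probability of no spike is. It is Lipschitz in $x$, because an interval of length $h$ contains a spike with probability $O(h)$. It is Lipschitz in $s$, because trains with onsets $s$ and $s'$, obtained by thinning the same Poisson process, differ with probability $O(|s-s'|)$. Hence A2 holds with suitable constants.

### 3.4 Mathematical background

The formal statements and their proofs are in the appendix. Theorem A.2 identifies the value of the game. Theorems A.3 and A.4 give the main result: for fixed $K\ge3$, $B\ge6$, $\kappa\le1/2$ and $t\in(0,1)$,
$$\inf_{\tilde G}\ \sup_{\mathcal P_K(B,\kappa)}E|\tilde G(t)-G(t)|\ \asymp\ \rho_n,\qquad \rho_n=n^{-1/3}(\log n)^{2/3},$$
and the algorithm attains this rate. The lower bound already holds for Poisson cells with a known constant baseline, so the logarithm is due to the unknown response alone. Theorem A.5 shows that the smallest number of cells that determines $G$ is three, or two if the baselines are known.

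## 4 Discussion

In the Poisson step model one cell determines $G$, and further cells only add precision. When the response is unknown, simultaneous recording is what makes $G$ identifiable. Two cells remove the response shape, and the third removes the baselines. Since the whole joint law is identified, so are the onset-aligned response of each cell and the posterior distribution of $T$ in a single trial.

The assumptions that remain are substantive. A1 excludes shared fluctuations other than the onset, such as a common random gain. A2 excludes a response that grows continuously from zero, and it requires the same onset in all three cells. We do not test these assumptions.

The result concerns what can be estimated in principle. The algorithm uses the constants $B$ and $\kappa$, and its first step is a non-convex minimization in $O(n^{1/3})$ variables. We make no claim about its running time or its accuracy for a few hundred trials. A fast version that needs no tuning is the natural next problem.

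## A Appendix: Mathematical background

The constant $C$ and the constants in $O(\cdot)$ depend only on $B$, $\kappa$ and $t$, and in Section A.3 also on $K$. A function of $s\in[0,1]$ is extended to $s=\infty$ by its value at $1$. We write $\|y\|_{\rm L}=\|y\|_\infty+\mathrm{Lip}(y)$.

### A.1 The model and the value of the game

For bounded $\phi$ define
$$A_k\phi(s)=\int_s^1\Delta_k(s,x)\phi(x)\,dx,\qquad y_k^\phi(s)=\int\Delta_k(s,x)1(s\le x)\,\phi(x)\,d\nu(x).$$
Then $E(N_k(\phi)\mid T)=\int\phi\lambda_k+A_k\phi(T)$ and $\|A_k\phi\|_{\rm L}\le3B\|\phi\|_\infty$. The function $y_k^\phi$ is Lipschitz on $[0,t]$ and vanishes for $s>t$.

**Lemma A.1** *Assume A2.*

*(i) If $y$ is Lipschitz and vanishes on $[v,1]$, where $0<v\le1$, then $y=A_k\phi$ for some $\phi$ that vanishes after $v$ and satisfies $|\phi|\le\Gamma\,\mathrm{Lip}(y)$.*

*(ii) Every Lipschitz function $y$ on $[0,t]$ agrees there with $y_k^\phi$ for some bounded $\phi$. For $y\equiv1$ one can take $|\phi|\le R$.*

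**Proof.** Write $\Delta_k(s,x)=\Delta_k(x,x)-\int_s^x\partial_1\Delta_k(\tau,x)\,d\tau$. If $\phi$ vanishes after $v$, Fubini's theorem gives
$$A_k\phi(s)=\int_s^v\Big\{\Delta_k(\tau,\tau)\phi(\tau)-\int_\tau^v\partial_1\Delta_k(\tau,x)\phi(x)\,dx\Big\}d\tau,\qquad s\le v.$$
Set the expression in braces equal to $-y'(\tau)$ and divide by $\Delta_k(\tau,\tau)$. The result is a Volterra equation of the second kind, with kernel bounded by $B/\kappa$ and right side bounded by $\mathrm{Lip}(y)/\kappa$. The $j$-th term of its Neumann series is at most $\kappa^{-1}\mathrm{Lip}(y)(B/\kappa)^j/j!$. This proves (i).

For (ii), put $\phi(t)=y(t)/\Delta_k(t,t)$. The function $y-\phi(t)\Delta_k(\cdot,t)$ vanishes at $t$. Extend it by zero and apply (i) to obtain $\phi$ on $[0,t)$. When $y\equiv1$ this gives $|\phi|\le\Gamma B/\kappa\le R$. □

**Theorem A.2** *Assume A2. Then $\inf_{\phi_1}\sup_{\phi_2}U(\phi_1,\phi_2)=F(t)$. Consequently*
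$$|\hat F(t)-F(t)|\le R\sum_{k=1}^2\int|\hat b_k-b_k|\,d\nu+R^2\iint|\hat V-V|\,d\nu\,d\nu. \tag{A.1}$$

**Proof.** By (3.1), $b_k=E\{Z(r_k-\lambda_k)\}$ and $V=E\{Z(r_1-\lambda_1)\otimes(r_2-\lambda_2)\}$, where $r_k=r_k(\cdot\mid T)$. Put $y_k=y_k^{\phi_k}(T)$, which is zero when $T>t$. Then
$$U(\phi_1,\phi_2)=E\{Z(y_1+y_2-y_1y_2)\}=F(t)-E\{Z(1-y_1)(1-y_2)1(T\le t)\}. \tag{A.2}$$
By Lemma A.1(ii), each player has a strategy that makes the last term zero, whatever the other plays. Hence the value is $F(t)$. Finally, the inf-sup changes by at most $\sup|\hat U-U|$ when $U$ is replaced by $\hat U$. □

### A.2 The estimator and its rate of convergence

**Theorem A.3** *Let $K\ge3$ and $t\in(0,1)$. Suppose that the law of a trial is in $\mathcal P_K(B,\kappa)$, that $Z\in[0,1]$, and that $N_1,N_2,Z$ are independent given $T$. Then for $n\ge4$,*
$$E|\hat F(t)-F(t)|\le C\rho_n.$$
*The same holds for $K=2$ if the true baselines are used in place of $\hat\lambda_1,\hat\lambda_2$.*

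**Proof.** We bound the terms of (A.1) in six steps.

*Step 1: approximation by binned statistics.* Let $\bar\phi$ be obtained by averaging $\phi$ over each bin. Then $|A_k\phi-A_k\bar\phi|\le C\|\phi\|_\infty/D$. Indeed, the bin containing $s$ has length at most $1/D$. On each later bin $\phi-\bar\phi$ has integral zero, while $\Delta_k(s,\cdot)$ varies by at most $B/D$. Lemma A.1(i) now gives two facts.

(a) If $\|z\|_{\rm L}\le1$, there is $Y'\in(1+\Gamma B)\mathcal L_k$ with $E(Y'\mid T)=z(T)+O(1/D)$. To see this, solve $A_k\phi=z-z(1)$ and take $Y'=z(1)-\int\bar\phi\lambda_k+N_k(\bar\phi)$.

(b) If $\|y\|_{\rm L}\le1$ and $y=0$ on $[u,1]$, there is $Y\in\Gamma\mathcal L_k^0$ with $E(Y\mid T)=c+y(T)+O(1/D)$, where $c$ is a constant and $|c|\le\Gamma B$.

*Step 2: $Q(\hat W)$ is small.* Let
$$w^*(s)=\frac{(s-u)^+}{E(T\wedge1-u)^+},\qquad s\in[0,1].$$
By A4 the denominator is at least $\kappa(1-u)$, so $\|w^*\|_{\rm L}\le4/\{\kappa(1-t)\}$. By (a) there are $W_k^*\in R\mathcal L_k$ with conditional means $w^*(T)+O(1/D)$.

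We have $Ew^*(T)=1$ and $Ew^*(T)^2\ge1$. For $Y\in\mathcal L_l^0$, the conditional mean $E(Y\mid T)$ is constant on $\{T>u\}$, and $w^*(T)$ vanishes off this event. By A1, all three terms of $Q(W^*)$ are therefore $O(1/D)$.

Next, let $\xi$ be the largest absolute difference between the first-half average of $Y_1Y_2Y_3$ and its expectation, over $Y_k\in\mathcal L_k$. The difference is linear in each $Y_k$, so its maximum is attained at one of $2^{3(2D+1)}$ triples of extreme points. All the products are bounded by $H=\prod_{k\le3}\{1+N_k([0,1])\}$, and $EH^2\le C$ by A1 and A3. Symmetrization, followed by the maximal inequality for finitely many Rademacher sums conditionally on the data, gives
$$E\xi^2\le C\,D\,EH^2/n\le Cn^{-2/3}.$$
Since $1\in\mathcal L_k$, the variable $\xi$ also controls the moments of lower order in (3.3). Thus $\sup_W|\hat Q-Q|\le C(\xi+\xi^2)$, and
$$E\,Q(\hat W)\le Q(W^*)+2E\sup_W|\hat Q-Q|\le Cn^{-1/3}. \tag{A.3}$$

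*Step 3: a small $Q$ forces a gate.* Fix $W$ with $W_k\in R\mathcal L_k$. Let $w_k(s)=E(W_k\mid T=s)$, so that $\|w_k\|_{\rm L}\le C$, and put $q=Q(W)+1/D$. We claim that
$$E\{w_k(T)^2\,1(T\le t)\}\le Cq. \tag{A.4}$$

Write $\langle f\rangle=E\{w_k(T)f(T)\}$. Take $Y$ from (b) for cell $l$, and $Y'$ from (a) for cell $m$. By A1,
$$E(W_kYY')-E(W_kY)E(W_kY')=\langle yz\rangle-\langle y\rangle\langle z\rangle+c\langle z\rangle(1-\langle1\rangle)+O(1/D).$$
The left side and $1-\langle1\rangle$ are both $O(q)$. By homogeneity, for all Lipschitz $y,z$ with $y=0$ on $[u,1]$,
$$|\langle yz\rangle-\langle y\rangle\langle z\rangle|\le Cq\,\|y\|_{\rm L}\|z\|_{\rm L}. \tag{A.5}$$

Choose $\zeta\in(0,1-u)$, depending only on $B,\kappa,t$, so small that $3\zeta B\|w_k\|_\infty\le1/2$. Suppose first that $y$ is supported in an interval $I\subset[0,u]$ of length at most $\zeta$. Take $z(s)=\{1-\mathrm{dist}(s,I)/\zeta\}^+$. Then $yz=y$ and $z(1)=0$. The bound on the density of $G$ gives $|\langle z\rangle|\le1/2$. So (A.5) yields
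$$|\langle y\rangle|\le Cq\,\|y\|_{\rm L}.$$
A fixed Lipschitz partition of unity extends this inequality to every Lipschitz $y$ that vanishes on $[u,1]$. Apply it to $y=w_k\chi$, where $\chi$ equals $1$ on $[0,t]$, equals $0$ on $[u,1]$, and is linear in between. Since $\langle w_k\chi\rangle=E\{w_k(T)^2\chi(T)\}$, we obtain (A.4).

*Step 4: the baselines and the PSTH.* By A2, for $x<x'$,
$$|r_k(x'\mid s)-r_k(x\mid s)|\le2B(x'-x)+B\,1(x<s\le x'). \tag{A.6}$$
With A4 this gives $E|\int\psi_xr_k(\cdot\mid T)-r_k(x\mid T)|\le Cn^{-1/3}$. By A3, $E(N_k(\psi_x)^2\mid T)\le Cn^{1/3}$. Hence $E|\hat a_k(x)-a_k(x)|\le Cn^{-1/3}$.

Now condition on the first half of the trials, and use the notation of Step 3 with $W=\hat W$. Put $d=E\{w_2(T)w_3(T)\}$, so that $d\ge1-q$. By A1 and A3, the numerator of $\hat\lambda_1(x)$ has variance $O(n^{-2/3})$. Its mean is
$$\lambda_1(x)\,d+E\{w_2(T)w_3(T)\Delta_1(T,x)1(T\le x)\}+O(n^{-1/3}).$$
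Since $x\le t$, the middle term is $O(q)$ by (A.4) and the Cauchy–Schwarz inequality.

The denominator is at least $1/2$. It differs from $d$ by at most $q+|\hat E(\hat W_2\hat W_3)-d|$, and the last term has mean $O(n^{-1/2})$. The conditional mean absolute error of $\hat\lambda_1(x)$ is therefore $O(q+n^{-1/3})$. By (A.3) and symmetry,
$$E|\hat\lambda_k(x)-\lambda_k(x)|\le Cn^{-1/3},\qquad x\le t,\quad k=1,2. \tag{A.7}$$

*Step 5: the joint PSTH.* Let $0<x_1\le x_2\le t$ and $d_j=p_j-p_{j-1}$. Since $\int p_ip_j=2^{\min(i,j)}/x_1$ for $i,j\ge0$, the $d_j$ are orthogonal and $\int d_j^2\le2^j/x_1$. The kernel $\Phi=\sum_{j=0}^Ld_j\otimes q_{L-j}$ thus satisfies
$$\iint\Phi^2\le\frac{(L+1)2^L}{x_1(1-t)}.$$
Take orthonormal bases of the spans of the $p_j$ and of the $q_j$. By A3, the conditional second moment matrices of $N_1$ and $N_2$ in these bases have norm at most $B$. By A1, the matrix for $N_1\otimes N_2$ is their tensor product. Hence, before truncation,
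$$\operatorname{Var}\hat J(x_1,x_2)\le\frac{B^2}{n}\iint\Phi^2\le\frac{CL2^L}{nx_1}.$$

For the bias, write $\delta_x$ for the unit mass at $x$, and use the identity
$$\delta_{x_1}\otimes\delta_{x_2}-\Phi=(\delta_{x_1}-p_L)\otimes\delta_{x_2}+\sum_{j=0}^Ld_j\otimes(\delta_{x_2}-q_{L-j}).$$
By (A.6) and A4, the integral of $J$ against the first term is $O(2^{-L})$. For $j\ge1$, the function $d_j$ has integral zero and is supported in $I_{j-1}$. So (A.6) gives
$$\Big|\int d_j\,r_1(\cdot\mid s)\Big|\le C\{2^{-j}+1(s\in I_{j-1})\},\qquad
\Big|r_2(x_2\mid s)-\int q_i\,r_2(\cdot\mid s)\Big|\le C\{2^{-i}+1(s\in I_i')\}.$$
The first bound also holds for $j=0$, with $I_{-1}$ empty.

The intervals $I_{j-1}$ and $I'_i$ extend in opposite directions and share at most one point. The product of the two indicators is therefore zero almost surely. By A4, the product of the two bounds has expectation $O(2^{-j-i})$. Taking $i=L-j$ and summing, we find that the bias is $O(L2^{-L})$.

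As $2^L\asymp(n\log n)^{1/3}$, both $L2^{-L}$ and $(L2^L/n)^{1/2}$ are of order $\rho_n$. The case $x_1>x_2$ is symmetric, so
$$E|\hat J(x_1,x_2)-J(x_1,x_2)|\le C\rho_n\,(x_1\wedge x_2)^{-1/2}. \tag{A.8}$$

*Step 6: conclusion.* Truncation does not increase the errors, and it makes all factors in (3.1) bounded. Step 4 and (A.8) give
$$E|\hat b_k-b_k|\le Cn^{-1/3},\qquad E|\hat V-V|\le C\rho_n(x_1\wedge x_2)^{-1/2}.$$
The function $(x_1\wedge x_2)^{-1/2}$ is integrable with respect to $\nu\otimes\nu$, so (A.1) completes the proof. The third cell was used only for (A.7), which proves the statement for $K=2$. □

### A.3 The rate cannot be improved

**Theorem A.4** *Let $K\ge1$, $B\ge6$, $\kappa\le1/2$ and $t\in(0,1)$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde G(t)$,*
$$\sup_{\mathcal P_K(B,\kappa)}E|\tilde G(t)-G(t)|\ge c\rho_n.$$
*This remains true if the cells are known to be Poisson given $T$, with baseline $\lambda_k\equiv1$.*

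**Proof.** We construct two models in which the cells are independent Poisson processes given $T$, with baseline $1$. In model 0, $G_0(x)=x/2$ on $[0,1]$ and $\Delta_k\equiv1$. In model 1 we add to $G_0$ a number of bumps of order $\log n$, all centred at $t$. Each bump is hidden from the PSTH by weakening the response in a separate group of earlier trials.

Let $v=(n\log n)^{-1/3}$, $\ell_j=2^j\sqrt v$ and $h_j=2^{-j}\sqrt v$. Here $j=1,\dots,M$, and $M$ is the largest integer with $2\ell_M\le t$. For large $n$ we have $M\asymp\log n$ and $t+h_1<1$. Let $\eta_j$ be the symmetric triangular density on $[t-2\ell_j,t-\ell_j]$, and let $H_j$ be its distribution function. These intervals have disjoint interiors. For $0<\varepsilon\le1/4$ put
$$\gamma_j(x)=\varepsilon v\Big(1-\frac{|x-t|}{h_j}\Big)^+,\qquad\gamma=\sum_j\gamma_j,\qquad e(s,x)=2\sum_j\eta_j(s)\gamma_j(x).$$
Model 1 has $G_1=G_0+\gamma$ and $\Delta_k=1-e$.

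We check that both models are in the class. Since $|\gamma'|\le\varepsilon\sum_j\ell_j\le\varepsilon$, the density of $G_1$ lies in $[1/4,3/4]$, and $G_1(1)=1/2$. On the support of $\eta_j$ we have $0\le e\le4\varepsilon v/\ell_j\le1$. The function $e$ is $4\varepsilon$-Lipschitz in each argument. Also $e(s,\cdot)=0$ for $s$ in the support of $\gamma$, so $e(s,s)=0$ for all $s$. All rates lie in $[1,2]$, and hence A3 holds with $B=6$.

Let $\Pi$ be the law of $K$ independent unit rate Poisson processes. If each cell has intensity $1+f$ instead, the likelihood ratio $\Lambda_f$ satisfies $E_\Pi\Lambda_f\Lambda_{f'}=\exp(K\int ff')$. Let $\pi_i$ be the density of the spike trains in model $i$ with respect to $\Pi$. Expanding the exponential gives
$$E_\Pi(\pi_1-\pi_0)^2=\sum_{m\ge1}\frac{K^m}{m!}\,\|\mu_m^1-\mu_m^0\|_{L^2([0,1]^m)}^2,\qquad
\mu^i_m(x_1,\dots,x_m)=E_i\prod_{l=1}^m\{r(x_l\mid T)-1\}. \tag{A.9}$$

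Let $x_*=\min_lx_l$. Then $\mu_m^0=G_0(x_*)$. Since $dG_1=ds/2$ wherever $e(s,\cdot)\ne0$,
$$\mu_m^1-\mu_m^0=\gamma(x_*)+\frac12\int_0^{x_*}\Big[\prod_l\{1-e(s,x_l)\}-1\Big]ds
=\gamma(x_*)-\sum_l\sum_j\gamma_j(x_l)H_j(x_*)+\mathrm{Rem}.$$
By the Bonferroni inequalities and $\int\eta_j^2\le2/\ell_j$,
$$0\le\mathrm{Rem}\le\sum_{l<l'}\sum_j4\gamma_j(x_l)\gamma_j(x_{l'})/\ell_j.$$

We have $H_j=1$ on the support of $\gamma_j$. Hence the index $l$ at which the minimum is attained cancels $\gamma(x_*)$ exactly. Each remaining term with a given $j$ is at most $\varepsilon v$ in absolute value. It vanishes unless the corresponding pair of coordinates lies in
$$\mathcal R_j=[t-2\ell_j,\,t+\ell_j]\times[t-h_j,\,t+h_j].$$
With $S=\sum_j1_{\mathcal R_j}$, it follows that
$$|\mu_m^1-\mu_m^0|\le2\varepsilon v\sum_{l\ne l'}S(x_{l'},x_l).$$
The area of $\mathcal R_j\cap\mathcal R_{j'}$ is $6v\,2^{-|j-j'|}$, so $\iint S^2\le18vM$. Therefore $\|\mu_m^1-\mu_m^0\|^2\le72\,m^4\varepsilon^2v^3M$.

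Since $T=\infty$ has probability $1/2$, we have $\pi_0\ge1/2$. By (A.9), the $\chi^2$ divergence for one trial is at most $C\varepsilon^2v^3M\le C\varepsilon^2/n$. Fix $\varepsilon$ so that this is at most $1/n$. The divergence for $n$ trials is then at most $(1+1/n)^n-1<2$.

By the two point bound (Tsybakov 2009, Theorem 2.2), when the $\chi^2$ divergence is bounded, every estimator has risk at least a constant times $|G_1(t)-G_0(t)|$ in one of the two models. Finally, $G_1(t)-G_0(t)=\varepsilon vM\asymp\rho_n$. □

### A.4 The number of cells

Let $\mathcal P_K$ be the union of the classes $\mathcal P_K(B,\kappa)$.

**Theorem A.5**

*(i) If $K\ge3$, two members of $\mathcal P_K$ with the same law of $(N_1,\dots,N_K)$ have the same law of $(T,N_1,\dots,N_K)$. This also holds for $K=2$ if the two members have the same baselines.*

*(ii) Let $0<\alpha<1/2$. There is one law of $(N_1,N_2)$ with the following property. Suppose that $G(1)\le1-\alpha$, and that $G$ has a density $g$ with $\alpha\le g\le1/\alpha$ and $\mathrm{Lip}(g)\le1/\alpha$. Then this law arises from a member of $\mathcal P_2(6,\alpha^3/2)$ whose onset distribution is $G$.*

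*(iii) One cell does not determine $G$, even if its baseline is known.*

**Proof.** (i) Both members lie in a common class $\mathcal P_K(B,\kappa)$, and our estimators have the same law under both. By Theorem A.3 and (A.7), the two members have the same $G$, $\lambda_1$ and $\lambda_2$ on $[0,t]$, for every $t<1$. Take $Z\equiv1$. The functions $a_k$ and $J$ are continuous moment densities of the spike trains. Hence $U(\phi_1,\phi_2)$ is the same in both models, for all bounded $\phi_1,\phi_2$.

Mark the quantities of the second model by a tilde. Choose $\phi_1$ with $y_1^{\phi_1}=1$ on $[0,t]$, so that $U(\phi_1,\cdot)\equiv G(t)$. By Lemma A.1(ii), choose $\phi_2$ with $\tilde y_2^{\phi_2}=\tilde y_1^{\phi_1}$. Identity (A.2) in the second model now reads
$$\int_0^t(1-\tilde y_1^{\phi_1})^2\,dG=0.$$
Thus the same $\phi_1$ represents $1(T\le t)$ in both models. For bounded $f$ we then have, in both,
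$$E\{f(N_2)1(T\le t)\}=\int\Big[E\{f(N_2)r_1(x\mid T)\}-\lambda_1(x)Ef(N_2)\Big]\phi_1(x)\,d\nu(x).$$
By A1, the function $x\mapsto E\{f(N_2)r_1(x\mid T)\}$ is the continuous density of the measure $E\{f(N_2)N_1(dx)\}$. The right side is therefore the same in both models.

As $t<1$ is arbitrary and $P(T=1)=0$, the laws of $(T,N_2)$ agree. Relabelling the cells gives the same for each $(T,N_k)$, and A1 then gives the joint law.

(ii) Let $\theta=\alpha^{5/2}/2$ and $\omega=\theta\sqrt g/(1-G)$. Both $\omega$ and $\theta/\sqrt g$ are at most $1/2$. Define a probability measure $\sigma_s$ on $[0,1]\cup\{\infty\}$ by
$$\sigma_s(dx)=\{\tfrac12-\omega(x)1(x<s)\}\,dx+\theta g(s)^{-1/2}\delta_s(dx)\qquad\text{on }[0,1],$$
with the remaining mass at $\infty$. The atom is omitted when $s=\infty$. Given $T=s$, draw $S_1$ and $S_2$ independently from $\sigma_s$. Given these, let the cells be independent Poisson processes, cell $k$ having intensity $1$ before $S_k$ and $2$ afterwards.

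Then A1 and A4 hold, and A3 holds with $B=6$. The mean rate is $1+\sigma_s([0,x])$, which has the form in A2 with
$$\lambda_k(x)=1+\int_0^x(\tfrac12-\omega),\qquad\Delta_k(s,x)=\theta g(s)^{-1/2}+\int_s^x\omega.$$
These functions are bounded by $2$ and are $1$-Lipschitz in each argument, and $\Delta_k(s,s)\ge\alpha^3/2$. The law of the spikes before the onset does not depend on when the onset will come.

The process
$$X(x)=1(T\le x)-\int_0^{x\wedge T}\frac{g}{1-G},\qquad x\in[0,1],$$
is a martingale, with $E(\int f\,dX\int f'\,dX)=\int ff'g$ for bounded $f,f'$. For a Borel set $A\subset[0,1]$ of length $|A|$,
$$\sigma_T(A)=\tfrac12|A|+\int_A\theta g^{-1/2}\,dX.$$
It follows that
$$P(S_k\in A)=\tfrac12|A|,\qquad P(S_1\in A,\ S_2\in A')=\tfrac14|A||A'|+\theta^2|A\cap A'|.$$
These probabilities determine the law of $(S_1,S_2)$, and hence that of $(N_1,N_2)$. They do not involve $G$.

(iii) Let a Poisson cell change its intensity from $1$ to $2$ at time $T$ with probability $\theta$, independently of $T$, and otherwise stay at $1$. Its baseline is $1$, its response is $\Delta\equiv\theta$, and its law depends only on the product $\theta G$. Hence $\theta=1$ with $G(x)=x/4$, and $\theta=1/2$ with $G(x)=x/2$, give the same law. □
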